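# Minimizing the Clocks of MITL Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bersani, Rossi and San Pietro encode MITL over finitely variable signals into Constraint LTL over clocks by giving clocks to every subformula. We ask how close an algorithm can come to the least number of clocks for the formula at hand. We consider encodings that have natural-number constants and represent exactly the models of the formula, with no limit on size or auxiliary propositions. For future MITL, we give an algorithm that uses at most seven clocks more than the optimum, and we prove that the optimum itself is not computable. With past operators, no approximation is possible: for every $k\ge2$, no algorithm distinguishes formulae that need at most two clocks from formulae that need more than $k$.

## 1 Introduction

Requirements on real-time systems are conveniently written in a logic such as MITL [2], in which the measurement of time is implicit. Decision procedures make it explicit by introducing clocks. Each clock adds a dimension to the state space of a timed automaton [1], or a real variable at every step of an SMT query. Hence, the number of clocks is a basic measure of a translation.

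The reduction of Bersani, Rossi and San Pietro [3, 4] to Constraint LTL over clocks (CLTL-oc) uses two clocks for each subformula, and $2\lceil b/(b-a)\rceil$ more for a subformula $\mathbf F_{\langle a,b\rangle}\psi$ with $0<a<b<\infty$. Other constructions also bound their resources operator by operator; see [13] and, for recent work in the pointwise semantics, [6]. However, one measurement may serve many subformulae, and a formula may need far fewer clocks than its syntax suggests.

For timed automata, clocks form a strict hierarchy [11] and cannot be minimized algorithmically [17, 10, 5]. The closest result to ours is Finkel's [10], whose proof even separates automata that need no clock from automata that need $n$. It reduces from universality of the input automaton. That method does not apply to MITL, whose validity and equivalence problems are decidable. Positive results are known for deterministic targets and one-clock inputs [7], but encodings of MITL are nondeterministic.

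This paper determines, up to an additive constant, how far the clock count of [3] can be improved by any algorithm. Let $\mathrm{clk}(\varphi)$ be the least number of clocks in a CLTL-oc formula with natural-number constants that represents exactly the finitely variable models of $\varphi$. We prove the following.

- From a future formula $\varphi$ one can compute such an encoding with at most $\mathrm{clk}(\varphi)+7$ clocks (Theorem 1). We make no claim of efficiency.
- The function $\mathrm{clk}$ is not computable on future formulae, so $7$ cannot be replaced by $0$ (Theorem 2).
- With past operators, for every $k\ge2$ it is undecidable whether $\mathrm{clk}(\varphi)\le2$ or $\mathrm{clk}(\varphi)>k$, even if one of the two is promised (Theorem 3).

Thus past operators, which leave satisfiability decidable, make it impossible to approximate the clock count.

Several tools are borrowed. Writing a computation on successive unit intervals comes from [1]. Invariance under deformations of time is standard (see, e.g., [7]). Stacking unit intervals to obtain an untimed structure comes from time-bounded verification [14]. Lemma 4 uses the moving-knife argument of fair division [8].

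Sect. 2 fixes the languages. Sect. 3 gives the reduction for future formulae and shows that it cannot be made optimal. Sect. 4 treats past operators, and Sect. 5 concludes.

## 2 Languages

A *signal* is a map $M:\mathbb R_+\to2^{AP}$, with $AP$ finite, that has finitely many discontinuities in each bounded interval. MITL formulae are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathbf U_I\,\varphi\mid\varphi\,\mathbf S_I\,\varphi ,$$
where $I$ is an interval with endpoints $a<b$, $a\in\mathbb N$, $b\in\mathbb N\cup\{\infty\}$. The formula $\alpha\,\mathbf U_I\,\beta$ holds at $t$ if $\beta$ holds at some *witness* $t'\in t+I$ and $\alpha$ holds throughout $(t,t')$. The operator $\mathbf S_I$ is its mirror image. We write $M\models\varphi$ if $\varphi$ holds at $0$.

As usual, $\mathbf F_I\psi=\top\mathbf U_I\psi$, $\mathbf P_I\psi=\top\mathbf S_I\psi$ and $\mathbf G_I\psi=\neg\mathbf F_I\neg\psi$. An omitted interval is $(0,\infty)$ for $\mathbf U,\mathbf S$ and $[0,\infty)$ for $\mathbf F,\mathbf G$. A formula is *future* if it contains no $\mathbf S_I$. It is in MITL$_{0,\infty}$ if each interval has $a=0$ or $b=\infty$. We abbreviate "left-closed and right-open" as l.c.r.o.

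CLTL-oc is LTL whose atoms are propositions and constraints $x\sim c$ or $x\sim y$, where $x,y$ are clocks, $c\in\mathbb N$ and ${\sim}\in\{<,=\}$. We omit the next-value terms of general CLTL, which the reduction of [3] does not use. An interpretation consists of a divergent sequence $0=t_0<t_1<\cdots$, sets $\pi(i)$ of propositions, and clock values $\sigma(i,x)\ge0$ with
$$\sigma(i+1,x)\in\{0,\ \sigma(i,x)+t_{i+1}-t_i\}.$$
It *represents* the signal in which $p$ holds at $t_i$ iff $p^\bullet\in\pi(i)$, and on $(t_i,t_{i+1})$ iff $p^\circ\in\pi(i)$. All other propositions are auxiliary.

A CLTL-oc formula is an *encoding* of $\varphi$ if its models represent exactly the models of $\varphi$. An encoding can be computed from $\varphi$ [3, 4]. We let $\mathrm{clk}(\varphi)$ be the least number of clocks in an encoding. Mere equisatisfiability would make the question trivial, since one could decide $\varphi$ and output $\top$ or $\bot$.

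A set of signals is *regular* if it is definable in monadic second-order logic (MSO) over $(\mathbb R_+,<)$, with set variables ranging over finitely variable sets. We use three standard facts, all effective.

**Fact 1** [15]. This logic is decidable. Regular sets are closed under increasing bijections of $\mathbb R_+$, and the words $\pi$ representing the members of a regular set form an $\omega$-regular language. Hence a CLTL-oc formula can impose any regular condition without clocks, by guessing a run of a Büchi automaton.

**Fact 2** [1, 2]. The models of a future formula are accepted by a timed automaton over signals, and these automata are closed under intersection. By the region construction, the closure of their languages under increasing bijections of $\mathbb R_+$ is regular.

**Fact 3** (Kamp [12, 16]). Over $(\mathbb R_+,<)$, every first-order formula with monadic predicates and one free variable is equivalent to a temporal formula using only $\mathbf U$ and $\mathbf S$.

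*Round* $n$ is the interval $[n,n+1)$, and the *phase* of its instant $n+x$ is $x$. *Boundary* $n$ separates rounds $n$ and $n+1$. Take propositions $\mathsf n_i$, $i\in\mathbb Z_6$. Let $\mathit{grid}$ say that exactly one of them holds at each instant, and that
$$\mathbf G_{[0,1)}\mathsf n_0\ \wedge\ \bigwedge_i\mathbf G\big(\mathsf n_i\Rightarrow\mathbf F_{(0,1]}\mathsf n_{i+1}\wedge\mathbf G_{(0,1]}(\mathsf n_i\vee\mathsf n_{i+1})\big).$$
By induction on rounds, $\mathit{grid}$ holds iff each $\mathsf n_i$ is true exactly in the rounds congruent to $i$. For $1\le d\le3$ define
$$\begin{aligned}
\langle d,\le\rangle\psi&=\textstyle\bigvee_i\mathsf n_i\wedge\mathbf F_{(0,d]}(\mathsf n_{i+d}\wedge\psi),\\
\langle d,\ge\rangle\psi&=\textstyle\bigvee_i\mathsf n_i\wedge\big(\neg\mathsf n_{i+d+1}\,\mathbf U_{[d,\infty)}(\mathsf n_{i+d}\wedge\psi)\big),\\
\langle-1,\ge\rangle\psi&=\textstyle\bigvee_i\mathsf n_i\wedge\mathbf P_{(0,1]}(\mathsf n_{i-1}\wedge\psi).
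\end{aligned}$$
Under $\mathit{grid}$, the formula $\langle d,\bowtie\rangle\psi$ holds at $n+x$ iff $\psi$ holds in round $n+d$ at some phase $y\bowtie x$. Open intervals give the strict versions.

Finally, a *tiling system* has a finite set of tiles, horizontal and vertical relations $H$ and $V$, and a set of permitted tiles for each of the four borders. A *candidate* is a finite sequence of at least two nonempty rows that respects $H$ and the borders. A *solution* is a candidate whose rows have equal width and respect $V$. From a Turing machine one can compute a tiling system that has no solution if the machine does not halt on empty input, and has solutions of all sufficiently large widths if it does. This is the standard construction in which rows are configurations padded with blanks [9].

## 3 Reduction of future MITL with few clocks

We first describe what $k$ clocks can learn about a signal. We then show that, for a future formula, a few additional clocks suffice to break all long chains of measurements. This makes a nearly optimal clock count computable.

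### 3.1 Clocks and links

A *retiming* is an increasing bijection $h$ of $\mathbb R_+$ that fixes the integers. It turns $M$ into $hM=M\circ h^{-1}$. Write $h(n+x)=n+h_n(x)$, and put
$$g_n=h_n^{-1}\circ h_{n+1},\qquad g_{n,e}=g_n\circ\cdots\circ g_{n+e-1}.$$
Then $h(n+e+y)-h(n+x)$ compares with every integer in the same way as $e+g_{n,e}(y)-x$.

Applying one bijection to the phases of all rounds changes neither the $g_n$ nor the truth of MITL formulae. We may therefore assume that $h_0$ is the identity, and specify $h$ by an arbitrary sequence $(g_n)$ of increasing bijections of $[0,1]$.

A *link* at boundary $n$ is an interval $[s,t]=[n+c,\ n+1+c']$ with $0\le c'\le c<1$. Its *phase* is $c$, and it is *tight* if $c'=c$. A retiming *respects* a tight link if $h(t)-h(s)=1$, and any other link if $h(t)-h(s)<1$. Equivalently, $g_n(c')=c$ or $g_n(c')<c$, respectively. In particular, a link is respected whenever $g_n$ fixes its phase.

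The *width* of a set of links is the largest number of them that contain a common instant. A set $\Lambda$ of links is a *certificate* for $M$ if $hM\models\varphi$ for every retiming $h$ that respects $\Lambda$. Only models of $\varphi$ have certificates, since the identity respects all links.

**Lemma 1.** *If a formula $\varphi$, possibly with past operators, has an encoding with $k$ clocks, then every model of $\varphi$ has a certificate of width at most $k+1$, with at most $k$ links at each boundary.*

*Proof.* Take a model of the encoding that represents $M$. For a clock $x$, regard $-\sigma(0,x)$ as its first reset. Its *marks* are the instants $r+j$, where $r$ is a reset, $j\in\mathbb N$, and $r+j$ precedes the next reset, if there is one. Consecutive marks are at distance at most $1$. For each clock and each $n$, take the link from its last mark in round $n$ to its first mark in round $n+1$.

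Let $h$ respect these links, and extend it by the identity to negative reals. For any two consecutive marks, $h$ preserves whether their distance is $1$ or less than $1$; inside a round this is automatic. So $h(r+j)=h(r)+j$ for every mark $r+j$. Moreover, an instant strictly between $r+j$ and the next mark is sent strictly between $h(r)+j$ and $h(r)+j+1$.

Move each position $t_i$ to $h(t_i)$, keeping the propositions, resets and initial values. By the above, all constraints $x\sim c$ keep their truth values. So do the constraints $x\sim y$, which depend only on the order of resets. Hence $hM\models\varphi$.

Among links with the same start, keep only the longest: respecting it implies respecting the others. An instant now lies in at most $k$ of the intervals $(s,t]$, one per clock, and starts at most one link. ∎

**Lemma 2.** *From a future formula $\varphi$ and $k$ one can compute a CLTL-oc formula with $k+2$ clocks that represents exactly the signals with a certificate of width at most $k$.*

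*Proof.* By greedy colouring, a set $\Lambda$ of width at most $k$ splits into $k$ tracks of pairwise disjoint links. Let $M[\Lambda]$ be $M$ with additional propositions marking the integers and, on each track, the starts, ends and tightness of the links.

We can check with $k+2$ clocks that a signal has this form. Two clocks alternate in measuring the distances between integer marks, and one clock per track measures the links. The remaining conditions are regular.

By Fact 2, the closure $B$ of $\{M[\Lambda]:M\not\models\varphi\}$ under increasing bijections is effectively regular. A bijection maps $M[\Lambda]$ to another correctly marked signal iff it is a retiming that respects $\Lambda$. Therefore
$$\Lambda\text{ is a certificate for }M\iff M[\Lambda]\notin B.\tag{1}$$
The required formula guesses the marks, checks their form, and imposes the regular condition (1). ∎

### 3.2 Semantics of future modalities

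Fix a future formula $\varphi$. Define its *horizon* by $\mathrm{hor}(p)=0$, by taking maxima at Boolean connectives, and by
$$\mathrm{hor}(\alpha\,\mathbf U_I\,\beta)=b_I+\max(\mathrm{hor}\,\alpha,\mathrm{hor}\,\beta),$$
where $b_I$ is the largest finite endpoint of $I$. Let $D=\max(1,\mathrm{hor}\,\varphi)$, and let $u$ be the number of until-subformulae.

Fix a signal $M$. Let $J=n+W$, where $W\subseteq(0,1)$ is an open interval, and let $\kappa$ assign a truth value to each until-subformula. We define sets $[\psi]\subseteq J$ that depend on $J$ and $\kappa$. Propositions and Boolean connectives are interpreted as usual. An instant $t\in J$ belongs to $[\alpha\,\mathbf U_I\,\beta]$ iff either

- some $t'\in[\beta]$ satisfies $t'-t\in I$ and $(t,t')\subseteq[\alpha]$, or
- $\kappa(\alpha\,\mathbf U_I\,\beta)$ is true and $(t,\sup J)\subseteq[\alpha]$.

Inside $J$, the condition $t'-t\in I$ depends only on the order of $t$ and $t'$. Hence these sets are first-order definable from the order, the propositions and the endpoints of $J$.

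Let $Z(n,W)$ consist of the infima and suprema of the nonempty sets
$$\{y\in W:\ n+y\in[\beta]\ \text{ and }\ (\inf J,\,n+y)\subseteq[\alpha]\},\tag{2}$$
over all $\kappa$ and all subformulae $\alpha\,\mathbf U_I\,\beta$. It has at most $2u\,2^u$ elements.

A *tube* at boundary $n$ is a sequence of nonempty open intervals $W_0\subseteq\cdots\subseteq W_D=(0,1)$ such that
$$W_{j-1}\cap Z(n+j,W_j)=\emptyset\qquad(1\le j\le D).$$
Its *mouth* is $W_0$. Its *walls* are, for $0\le j<D$, the tight links at boundary $n+j$ whose phases are the endpoints of $W_j$ other than $0$ and $1$. The next lemma says that, once the walls are measured, measurements inside the mouth are useless.

**Lemma 3.** *Consider a family of tubes, at most one at each boundary. Let $h,h'$ respect all their walls, and suppose that each $g_n$ agrees with $g'_n$ outside the mouth at boundary $n$, if there is one, and everywhere otherwise. Then $hM\models\varphi$ iff $h'M\models\varphi$.*

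*Proof.* Say that $\psi$ holds at $t$ *under $h$* if it holds at $h(t)$ in $hM$. For $\theta=\alpha\,\mathbf U_I\,\beta$, let $S_n(\theta)$ be the set of phases $y$ such that, under $h$, $\beta$ holds at $n+y$ and $\alpha$ holds on $[n,n+y)$. If this set is nonempty, call its infimum and supremum the *critical phases* of $\theta$ in round $n$.

The formula $\theta$ holds at $n+x$ iff it has a witness in round $n$, or else $\alpha$ holds on $(n+x,n+1)$ and, for some $e\ge1$,
$$\alpha\text{ holds on }[n+1,n+e)\quad\text{and}\quad\exists y\in S_{n+e}(\theta):\ e+g_{n,e}(y)-x\in I.\tag{3}$$
If $e$ is not an endpoint of $I$, the last membership is independent of $x$, $y$ and $h$. If $e$ is an endpoint, it is a one-sided comparison of $x$ with $g_{n,e}(y)$, because $I$ is not a singleton. Thus, given the truth sets of $\alpha$ and $\beta$, condition (3) depends on $x$ and $h$ only through comparisons of $x$ with $g_{n,e}(y)$, where $e\le b_I$ and $y$ is critical in round $n+e$.

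*Step 1: critical phases stay outside a tube.* Fix a tube, and number rounds so that it is at boundary $0$. Since $g_j(W_j)=W_j$ and the intervals are nested,
$$y\notin W_{j+e-1}\ \Longrightarrow\ g_{j,e}(y)\notin W_j\qquad(j\ge0,\ e\ge1,\ j+e\le D).\tag{4}$$
We prove two claims by induction on subformulae, defining assignments $\kappa_j$ along the way.

(a) For $1\le j\le D-\mathrm{hor}\,\psi$, the truth set of $\psi$ in $J=j+W_j$ is the set $[\psi]$ given by $\kappa_j$.

(b) For $\theta=\alpha\,\mathbf U_I\,\beta$ and $1\le j\le D-\mathrm{hor}\,\theta+b_I$, no critical phase of $\theta$ in round $j$ lies in $W_{j-1}$.

Claim (a) is immediate for propositions and connectives. Consider $\theta=\alpha\,\mathbf U_I\,\beta$.

For (b), suppose that a critical phase lies in $W_{j-1}\subseteq W_j$. Then $S_j(\theta)$ meets the open interval $W_j$, so $\alpha$ holds on $[j,j+\inf W_j]$. By (a) for $\alpha$ and $\beta$, the set $S_j(\theta)\cap W_j$ has the form (2). The critical phase is its infimum or supremum, so it belongs to $Z(j,W_j)$. This contradicts the definition of a tube.

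For (a), claim (b) and (4) show that condition (3), for round $j$, has the same value at all $x\in W_j$. So the existence of an instant $t'\ge\sup J$ at a permitted distance from $t$, with $\beta$ at $t'$ and $\alpha$ on $[\sup J,t')$, is independent of $t\in J$. (For $t'$ in round $j$, the distance is always in $(0,1)$.) Let $\kappa_j(\theta)$ be this truth value. Then (a) holds for $\theta$.

*Step 2: comparison of $h$ and $h'$.* We show by induction that each subformula holds at the same instants under both. For $\theta=\alpha\,\mathbf U_I\,\beta$, the sets $S_n(\theta)$ agree by the induction hypothesis. Let $y$ be critical in round $n+e$, with $1\le e\le b_I$, and apply $g_{n+e-1},\dots,g_n$ to it in turn. If one of these boundaries carries a tube, then (b) and (4), applied to that tube, show that the current point is outside its mouth. Hence $g_{n,e}(y)=g'_{n,e}(y)$, and (3) has the same value under $h$ and $h'$. ∎

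### 3.3 Cuts

Let $N=(2u\,2^u+1)^D$. For $p\in\mathbb N$, *period* $p$ consists of the $N$ boundaries $(pN+i)D$, $0\le i<N$. A *cut* of $M$ gives, for each period:

- a subdivision $0=x_0<\cdots<x_\ell=1$, with $\ell\le N$;
- for each $1\le i\le\ell$, a tube with mouth $(x_{i-1},x_i)$, these tubes being at distinct boundaries of the period.

Thus, in each period, every phase except the subdivision points falls in a mouth. Yet each boundary carries at most two walls.

**Lemma 4.** *Every signal has a cut.*

*Proof.* Fix a boundary $n$. Start with $(0,1)$ and, for $j=D,\dots,1$, split each current interval $W$ at the points of $Z(n+j,W)$. This yields at most $N$ intervals, each of which is the mouth of a tube at $n$. Every nonempty open subinterval of a mouth is again a mouth. List the endpoints as $0=y^n_0\le\cdots\le y^n_N=1$, with repetitions if necessary.

Fix a period and put $x_0=0$. For $i=1,\dots,N$, choose among its unused boundaries one, $n_i$, that maximizes $y^n_i$. Put $x_i=\max(x_{i-1},y^{n_i}_i)$. For $i>1$, the choice at the previous step gives
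$$y^{n_i}_{i-1}\le y^{n_{i-1}}_{i-1}\le x_{i-1}.$$
Hence $(x_{i-1},x_i)\subseteq(y^{n_i}_{i-1},y^{n_i}_i)$ for all $i$, and $x_N=1$. Discard the empty intervals. ∎

A link at boundary $n$ *avoids* a cut unless its phase lies in a mouth at boundary $n$.

**Lemma 5.** *If $M$ has a certificate of width at most $k$, then for every cut it has a certificate of width at most $k+4$ that avoids the cut.*

*Proof.* Delete the links that do not avoid the cut, and add all walls. The walls avoid the cut, since tubes are at least $D$ boundaries apart. An instant of round $n$ can lie only in links at boundaries $n-1$ and $n$, so the width grows by at most $4$.

Let $h'$ respect the new set. Each $g'_n$ fixes the endpoints of the mouth at $n$, if there is one. Obtain $g_n$ from $g'_n$ by making it the identity on that mouth. The resulting $h$ respects the walls.

It also respects every original link $[n+c,n+1+c']$. Indeed, if $c$ or $c'$ is in the mouth, then $g_n$ fixes that point, which suffices. Otherwise the link was kept, and $g_n(c')=g'_n(c')$. So $hM\models\varphi$, and Lemma 3 gives $h'M\models\varphi$. ∎

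**Lemma 6.** *Given $\varphi,k_1,k_2$, the following statement is decidable: for every signal and every cut of it, if there is a certificate of width at most $k_1$ avoiding the cut, then there is one of width at most $k_2$ avoiding the cut.*

*Proof.* Consider a signal $M$ together with subdivisions and boundaries chosen as for a cut. For the moment, we do not require tubes to exist, but we still call the intervals mouths. Form a structure on $\mathbb R_+$ with:

- the order, the propositions of $M$, and a predicate for $\mathbb N$;
- the set $X$ of instants $n+x$ such that $x$ is in a mouth at boundary $n$;
- the relation $s\to t$, which holds iff $t=s+1$ and $s\notin X$.

The statement is expressible in MSO over these structures. The existence of a tube with a given mouth at boundary $n$ is first-order: the sets (2) are definable, and $\to$ is defined at the endpoints of the mouth and throughout rounds $n+1,\dots,n+D-1$. A link $[s,t]$ that avoids the cut, and its tightness, are described by comparing $t$ with the $\to$-successor of $s$. Being a certificate of bounded width is regular by (1).

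It remains to interpret these structures in a regular class of signals. For a phase $x\in[x_{i-1},x_i)$ in the subdivision of period $p$, let $\nu_p(x)$ be the boundary of the mouth $(x_{i-1},x_i)$. Put $\nu_{-1}(x)=-1$. *Sheet* $p$ is the set of instants $n+x$ with
$$\nu_{p-1}(x)<n\le\nu_p(x).$$
The sheets partition $\mathbb R_+$. Represent such an instant by the point $p+x$ and the *layer* $n-pND$, an integer of absolute value less than $ND$.

Label $p+x$ with the values of $M$ on its layers and with a flag for $x=0$. For each of the periods $p-1$ and $p$ that exists, also record the index $i$ of the interval $[x_{i-1},x_i)$ containing $x$, and the position of its boundary within the period. This gives a signal over a fixed finite alphabet. The original structure is first-order definable in it:

- Round numbers are compared through sheets and layers. Sheets that are not adjacent share no round.
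- Two instants of one round and one sheet are ordered as their points. Two instants of one round in sheets $p$ and $p+1$ have different values of $\nu_p$, so they are ordered by their indices for period $p$.
- Inside a sheet, $\to$ joins consecutive layers of one point. Between sheets $p$ and $p+1$, it holds only at the phases $x_{i-1}$ of period $p$. On both sides these are the first points with index $i$.
- The propositions, $\mathbb N$ and $X$ are read from the labels.

Finitely variable sets correspond to tuples of finitely variable sets, one per layer.

Conversely, consider a labelled signal with the following first-order properties. The flags divide it into infinitely many l.c.r.o. units. In each unit, the indices for each period form a subdivision into consecutively numbered l.c.r.o. intervals, with distinct boundary positions. Finally, units $p$ and $p+1$ list the same positions for period $p$.

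Send the flags to the integers. Then reparametrize units $1,2,\dots$ in turn, so that the subdivision of period $p$ has the same phases in unit $p+1$ as in unit $p$. The result represents one of our structures. Hence the statement reduces to the validity of an MSO sentence over signals, and Fact 1 applies. ∎

### 3.4 Correctness

**Theorem 1.** *There is an algorithm that, given a future MITL formula $\varphi$, outputs an encoding of $\varphi$ with at most $\mathrm{clk}(\varphi)+7$ clocks.*

*Proof.* Compute any encoding of $\varphi$, say with $k_0$ clocks, and put $k_1=k_0+5$. By Lemmas 1 and 5, for every model and every cut of it there is a certificate avoiding the cut, of width at most $\mathrm{clk}(\varphi)+5\le k_1$. Only models have certificates. Hence the statement of Lemma 6 holds for $k_2=\mathrm{clk}(\varphi)+5$.

Compute the least $k_2$ for which it holds. By Lemma 4 every model has a cut, and therefore has a certificate of width at most $k_2$. Lemma 2 now gives an encoding with $k_2+2\le\mathrm{clk}(\varphi)+7$ clocks. ∎

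### 3.5 Uncomputability of the optimum

**Theorem 2.** *Given a future MITL$_{0,\infty}$ formula $\varphi$ and a number $k$, it is undecidable whether $\mathrm{clk}(\varphi)\le k$.*

*Proof.* Take the tiling system of a Turing machine. Write a row as a sequence of *cells* by repeating each tile three times. The *label* of a cell is its tile together with its index modulo $6$, counting from $0$. A pair of labels $((\tau,\rho),(\tau',\rho'))$ is *good* if $\rho-\rho'\in\{-1,0,1\}$ modulo $6$ and, when $\rho\in\{1,4\}$, also $(\tau,\tau')\in V$. Otherwise it is *bad*. In a solution, cells of consecutive rows whose indices differ by at most one form a good pair.

Let $\Sigma$ be the conjunction of $\mathit{grid}$ and the following conditions.

- In each round, a proposition $w$ holds on exactly one interval of phases $[l,r)$, with $0<l<r<1$, called the *window*.
- For some $R$, the windows of rounds $0,2,\dots,2R$ are partitioned into l.c.r.o. cells that spell the rows of a candidate. No label occurs elsewhere.

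These are future LTL conditions on the sequence of maximal constant intervals of an l.c.r.o. signal. They are expressible with $\mathbf U$, which can state right-continuity and can step to the next constant interval.

Let $\mathit{ev}$ hold in the even rounds. The formula $\mathit{in}_d=\langle d,\le\rangle w\wedge\langle d,\ge\rangle w$ says that the current phase lies in the window $d$ rounds later. Define
$$\begin{aligned}
\Pi&=\mathbf G(w\Leftrightarrow\mathit{in}_1),\\
\Theta_1&=\mathbf G\Big(\mathit{ev}\wedge\neg w\wedge\big(\mathit{ev}\,\mathbf U(\mathit{ev}\wedge w)\big)\Rightarrow\mathit{ev}\,\mathbf U(\mathit{ev}\wedge w\wedge\mathit{in}_3)\Big),\\
\Theta_2&=\bigvee_{(\lambda,\mu)\text{ bad}}\ \bigvee_{\bowtie\in\{\le,\ge\}}\mathbf F\big(\lambda\wedge\mathit{in}_1\wedge\langle2,\bowtie\rangle(\mu\wedge\mathit{in}_1)\big).
\end{aligned}$$
Here $\Pi$ says that all windows are equal, and $\Theta_1$ says that the windows of rounds $2i$ and $2i+3$ always intersect. The formula $\Theta_2$ says that two consecutive rows show a bad pair, each row being viewed through the window of the round after it.

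Put $\Theta=\Theta_1\wedge\Theta_2$ and $\varphi_0=\neg\Sigma\vee(\Theta\wedge\neg\Pi)$. Compute an encoding of $\varphi_0$, say with $k_0$ clocks, and let $k=k_0+3$. Certificates do not depend on propositions absent from the formula. So, by Lemmas 1 and 2, $\varphi_0$ has a $k$-clock encoding over any larger set of propositions.

Take new propositions $v_1,\dots,v_{k-1}$. Let $\Delta$ say that, in every round, each $v_j$ holds exactly on a left-closed final segment that starts strictly after the window ends, and that
$$\bigwedge_j\mathbf G\big(\mathit{ev}\Rightarrow(v_j\Leftrightarrow\langle1,\le\rangle v_j)\big).$$
Thus $v_j$ rises at the same phase in rounds $2i$ and $2i+1$. Finally, let
$$\varphi=\varphi_0\vee(\Sigma\wedge\Theta\wedge\Delta).$$

*If the machine does not halt, then $\mathrm{clk}(\varphi)\le k$.* In a signal satisfying $\Sigma\wedge\Pi$, some two consecutive rows carry a bad pair at a common phase. Suppose otherwise, and let the phase run through the window. The difference between the cell indices of two consecutive rows starts at $0$, changes by at most one at a time, and never equals $\pm2$. Both numbers of cells are multiples of three, so they are equal. Each middle copy of a tile overlaps only cells of its own column, so $V$ is respected. The candidate would then be a solution.

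Let $\Phi$ be a CLTL-oc formula that guesses instants $s_0,s_1,\dots$, with $s_0$ in the first round and $s_{n+1}=s_n+1$. It checks that $w$ holds at all of them, that the labels at $s_{2i}$ and $s_{2i+2}$ form a bad pair for some $i$, and that $\Delta$ holds. It identifies rounds by the propositions $\mathsf n_i$, without verifying their lengths.

This needs only $k$ clocks. One is reset at $s_{2i}$ and tested at $s_{2i+1}$ and $s_{2i+2}$. The other $k-1$ compare the rises of the $v_j$ in rounds $2i$ and $2i+1$, which all occur strictly between $s_{2i}$ and $s_{2i+2}$. At $s_{2i+2}$, one of these clocks takes over the first role.

On signals satisfying $\Sigma$, the checks imply $\Theta\wedge\Delta$. All other signals satisfy $\varphi_0$. So $\Phi$ represents only models of $\varphi$. It also represents all models of $\Sigma\wedge\Pi\wedge\Delta$, which include those of $\varphi\wedge\neg\varphi_0$. Its disjunction with an encoding of $\varphi_0$, over the same $k$ clocks, encodes $\varphi$.

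*If the machine halts, then $\mathrm{clk}(\varphi)>k$.* Let $M$ spell a solution in cells of equal length, with all windows equal to $W=[1/4,1/2)$. Let $v_j$ always rise at phase $a_j$, where the $a_j\in(3/4,1)$ are distinct. Then $M$ satisfies $\Sigma,\Pi,\Theta_1$ and $\Delta$. It satisfies $\Theta_2$ because residues $0$ and $2$ form a bad pair.

Suppose that $\mathrm{clk}(\varphi)\le k$, and take a certificate from Lemma 1. Every $a_j$ is the phase of a link at every even boundary. Otherwise we could move $a_j$ slightly at that boundary, which preserves $\Sigma\wedge\Pi$ and falsifies $\Delta$, hence $\varphi$.

So at most one link at boundary $2i$ has its phase in $[0,3/4]$. Call this phase $c_i$, choosing it arbitrarily in $[0,3/4]$ if there is none. Consider retimings in which each $g_{2i+1}$ is the identity, and each $g_{2i}$ fixes $c_i$ and every point of $[3/4,1]$. They respect the certificate and preserve $\Sigma$. We can choose $g_{2i}$ so that $g_{2i}(W)$ lies arbitrarily close to $c_i$, or so that $g_{2i}^{-1}(W)$ does.

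If $c_i\ne c_{i+1}$ for some $i$, make $g_{2i}^{-1}(W)$ and $g_{2i+2}(W)$ disjoint. Then $W\cap g_{2i,3}(W)=\emptyset$, so $\Theta_1$ fails.

If all $c_i$ are equal, put all the sets $g_{2i}(W)$ in one interval shorter than a cell. The cells visible through the windows then have indices differing by at most one, so $\Theta_2$ fails.

In both cases $\varphi$ fails, a contradiction. ∎

## 4 Extension to past operators

With past operators a formula can move back and forth between two rounds, and the argument of Lemma 3 no longer applies. We show that no other argument can replace it.

The construction uses signals that spell candidates. Our formula will reject only a family of thoroughly misaligned ones. Two clocks will suffice to exclude membership in this family for every signal except a perfectly aligned solution. Such a solution, however, can be retimed into the family without disturbing $k$ clocks.

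Fix $k\ge2$ and the tiling system of a Turing machine. Put $q=k+1$ and $m=q(2q^3+1)$. Divide the residues modulo $m$ into $q$ *sectors* of $2q^3+1$ consecutive residues. Sector $\gamma$, for $0\le\gamma<q$, has centre $\zeta_\gamma=\gamma(2q^3+1)+q^3$. Each of its other residues has a unique form
$$\rho=\zeta_\gamma\pm(1+jq^2+\gamma^-q+\gamma^+),\qquad0\le j,\gamma^-,\gamma^+<q.\tag{5}$$
For such $\rho$, put
$$\mathrm{ban}_{-1}(\rho)=\zeta_{\gamma^-},\qquad\mathrm{ban}_0(\rho)=\zeta_\gamma,\qquad\mathrm{ban}_1(\rho)=\zeta_{\gamma^+}.$$
For a centre $\rho$, let all three values be $\rho$.

A *frame* is a signal satisfying $\mathit{grid}$ in which, for some $R\ge1$, rounds $0,\dots,R$ are partitioned into l.c.r.o. cells that spell the rows of a candidate, now with one cell per tile. A cell is labelled with its tile and with its *residue*, which is its index modulo $m$, counting from $0$. The number of cells in each row is a multiple of $m$, and later rounds carry no labels. Apart from $\mathit{grid}$, these conditions are first-order in the order and the propositions.

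An *edge* is the left endpoint of a cell. At a boundary $n<R$, we compare the edges of rounds $n$ and $n+1$ by phase. An edge is *shared* if the other round has an edge at the same phase. Otherwise it is *lone*, and its *host* is the cell of the other round that contains its phase. A *defect* is one of the following.

- **(D1)** A shared edge at which the two starting cells have different residues, or tiles violating $V$.
- **(D2)** Two lone edges at one boundary whose hosts are different cells of the same round with equal residues.
- **(D3)** A lone edge at boundary $n$ whose host has residue $\rho$, together with a shared edge at boundary $n+e$, for some $e\in\{-1,0,1\}$, that starts a cell of round $n+e$ with residue $\mathrm{ban}_e(\rho)$.

A frame is *scrambled* if it has a lone edge and no defect. A frame with neither a lone edge nor a defect spells a solution.

At each boundary, sort the edges of both rounds by phase. There are two such orders, according to whether ties put the earlier or the later round first. In either order, the *rank* of an edge is the number of changes of round between it and the end of the list.

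**Lemma 7.** *In a scrambled frame, all ranks are less than $4m^2$.*

*Proof.* Suppose that boundary $n$ has a lone edge whose host has residue $\rho$. Every row contains every residue. So, by the absence of (D3), each adjacent boundary among $0,\dots,R-1$ also has a lone edge. Hence all these boundaries have lone edges.

Fix one of them, say $n$, with $\rho$ as above. By the absence of (D2), it has at most $2m$ hosts. The lone edges with a given host belong to one round and form a consecutive block in either order.

These blocks divide the shared phases into at most $2m+1$ runs. Along a run, the cells starting in round $n$ have consecutive residues, none of which is $\mathrm{ban}_0(\rho)$. So a run has at most $m-1$ phases, each contributing two edges. The list therefore splits into at most $2m+2(2m+1)(m-1)<4m^2$ blocks, each within one round. ∎

**Lemma 8.** *One can compute a MITL$_{0,\infty}$ formula with past operators, with no finite constants other than $0$ and $1$, whose models are the scrambled frames.*

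*Proof.* By Fact 3, frames are definable, and some formula $\mathit{edge}$ holds exactly at their edges. Put $A_0=B_0=\mathit{edge}$ and
$$A_{j+1}=\mathit{edge}\wedge\langle1,\ge\rangle B_j,\qquad B_{j+1}=\mathit{edge}\wedge\langle-1,>\rangle A_j.$$
Consider the order in which ties put the earlier round first. By induction, $A_j$ says that an edge has rank at least $j$ at the boundary after its round. Likewise, $B_j$ says this for the boundary before its round. Exchanging $\ge$ and $>$ gives the ranks in the other order. We can thus require that all ranks be less than $4m^2$. By Lemma 7, this excludes no scrambled frame.

An edge precedes an edge of the other round iff it has the larger rank. Together, the two orders determine whether its phase is smaller, equal or larger. Hence, under the bound on ranks, comparison of phases between edges of consecutive rounds is first-order definable. The definition uses the order, the propositions, and finitely many rank formulae regarded as monadic predicates.

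Shared edges, lone edges, hosts and defects are then first-order definable as well. Apply Fact 3 and substitute the rank formulae for their predicates. ∎

Let $\varphi$ be the negation of the formula of Lemma 8.

**Lemma 9.** *If the machine does not halt, then $\mathrm{clk}(\varphi)\le2$.*

*Proof.* There is no solution, so the models of $\varphi$ are the signals that are not frames and the frames with a defect.

A signal fails to be a frame in one of two ways. It may violate an untimed condition, including the cyclic succession of the $\mathsf n_i$ on bounded l.c.r.o. intervals; this is regular. Or one of these intervals may have length different from $1$; one clock verifies this.

A defect involves at most two edges, each considered at one boundary. For an edge of phase $x$ at boundary $n$, mark the instants $n+x$ and $n+1+x$, and verify their distance with one clock. In a frame, it is a first-order property of the marked signal that these marks exhibit a defect. Any other signal accepted by this check is not a frame, so it is a model of $\varphi$ anyway.

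The disjunction of the three checks uses two clocks. ∎

**Lemma 10.** *If the machine halts, then $\mathrm{clk}(\varphi)>k$.*

*Proof.* Take a solution whose width $L$ is a multiple of $m$. Let $M$ be the frame that spells it with cell $i$ at the phases $[i/L,(i+1)/L)$. There is no lone edge, so $M\models\varphi$. If $\mathrm{clk}(\varphi)\le k$, Lemma 1 gives a certificate with at most $k$ links at each boundary. We construct a retiming $h$ that respects it and makes $hM$ scrambled.

Call an index $i$ *pinned* at boundary $n$ if $[i/L,(i+1)/L)$ contains the phase of a link at that boundary. There are $k+1$ sectors. So for each $n<R$ we can choose a sector $\gamma_n$ that contains the residue of no pinned index. Put $\gamma_{-1}=\gamma_R=0$.

Fix $n<R$. The pinned indices divide the indices congruent to $\zeta_{\gamma_n}$ into at most $q$ nonempty groups, which we number from $0$. If group $j$ has first element $z$ and last element $z'$, put
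$$d=1+jq^2+\gamma_{n-1}q+\gamma_{n+1},\qquad i=z-d,\qquad i'=z'+d.$$
Since $d\le q^3$, the indices in $[i,z]$ and $[z',i']$ lie in $[0,L)$ and have residues in sector $\gamma_n$. Hence $[i,i']$ contains no pinned index. The ranges of different groups are separated by pinned indices, so they are disjoint.

For each group, let $g_n$ map $[i/L,(i'+1)/L]$ onto itself, with
$$g_n\big((i+1)/L\big)>i'/L.$$
Let $g_n$ be the identity elsewhere, and let $g_n$ be the identity for $n\ge R$. Then $h$ fixes the phase of every link at its boundary, so it respects the certificate.

The signal $hM$ is a frame. At boundary $n$, the edges of rounds $n$ and $n+1$ compare as the points $v/L$ and $g_n(v/L)$, for $0\le v<L$. For each group, the edges with index in $(i,i']$ are lone in both rounds. Those of round $n$ have cell $i$ of round $n+1$ as their host. Those of round $n+1$ have cell $i'$ of round $n$ as their host. Every other edge is shared with the edge of the same index. Consequently:

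- There is no defect (D1), because we started from a solution.
- There is no defect (D2), because different groups have different values of $d$.
- There is no defect (D3). By (5), every host at boundary $n$ has a residue $\rho$ with $\mathrm{ban}_e(\rho)=\zeta_{\gamma_{n+e}}$. If $0\le n+e<R$, all edges with that residue are lone at boundary $n+e$.

Lone edges exist because $R\ge1$ and $L\ge m$. So $hM$ is scrambled and violates $\varphi$, contradicting the definition of a certificate. ∎

Lemmas 8–10 give the main lower bound.

**Theorem 3.** *From a Turing machine and $k\ge2$ one can compute a MITL$_{0,\infty}$ formula $\varphi$ with past operators, and with finite constants $0$ and $1$ only, such that $\mathrm{clk}(\varphi)\le2$ if the machine does not halt on empty input, and $\mathrm{clk}(\varphi)>k$ if it does.*

**Corollary 1.** *Every algorithm that encodes all MITL formulae with past operators uses arbitrarily many clocks on formulae with $\mathrm{clk}(\varphi)\le2$. In particular, no such algorithm guarantees at most $f(\mathrm{clk}(\varphi))$ clocks, for any function $f$.*

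*Proof.* Suppose that it used at most $k$ clocks on all those formulae, with $k\ge2$. On the formula of Theorem 3, it would use at most $k$ clocks exactly when the machine does not halt. This would decide the halting problem. ∎

## 5 Conclusions

For future MITL, the allocation of clocks to subformulae in [3] can be replaced by a computable one that is within seven clocks of the optimum on every formula, but not by an optimal one. Once past operators are admitted, every algorithm wastes arbitrarily many clocks on formulae for which two suffice.

Several questions remain open. The best additive constant for future MITL lies between $1$ and $7$. Our algorithm relies on deciding MSO and places no limit on the size of its output, so we do not know what can be achieved by encodings as small as that of [3]. Finally, Theorem 3 does not settle whether one can decide that a single clock suffices.
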